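\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Int}{\operatorname{int}}

\title{A converse theorem for infinite horizon averaging\\ on compact Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the classical error estimate of periodic averaging extends to the infinite time horizon on a compact Riemannian manifold. The estimate considered is proportional both to the small parameter and to the $C^r$ norm of the oscillating part of the vector field, uniformly over a $C^r$ ball of smooth oscillating parts. The initial state of the averaged solution may be adjusted. If its clock rate may also be adjusted, by an amount of the order of the error, the estimate holds for all time if and only if the averaged vector field is structurally stable. With no adjustment of the clock, it holds if and only if the averaged vector field is Morse--Smale without closed orbits. When the relevant condition fails, the best constant on a slow time horizon $N$ grows at least like $\sqrt N$. These results hold in every dimension and for every $r\ge1$. For $r\ge2$ the exponent $1/2$ is attained by an almost globally asymptotically stable system on the sphere.
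\end{abstract}

\section{Introduction}

Averaging replaces a periodic system $\dot x=\eps f(x,t)$ by the autonomous system $\dot y=\eps\hat f(y)$, where $\hat f$ is the time average of $f$. On a time interval of length $N/\eps$, solutions of the two systems with a common initial state satisfy
\begin{equation}\label{classical}
d(x(t),y(t))\le C_N\,\eps\,\|f-\hat f\|_{C^1}
\end{equation}
for $f$ in a bounded set, see \cite{Kha,SVM}. The Gronwall inequality gives a constant $C_N$ which is exponential in $N$. Applications to stability and control call for estimates which do not deteriorate with $N$.

For systems on Riemannian manifolds, Taringoo, Ne\v{s}i\'c, Tan and Dower \cite{TNTD} obtained $O(\eps)$ closeness on the infinite horizon near an exponentially stable equilibrium of $\hat f$. They then considered almost globally stable averaged systems on compact manifolds. For such systems no estimate with a common initial state is uniform in that state and in $f$ (Theorem \ref{same} below), so a global theory has to let the initial state of $y$ move. With this freedom, hyperbolicity assumptions yield estimates for all time through shadowing, see \cite[Chapter 6]{SVM} and \cite{Mur,Pil97}. These are all sufficient conditions. Here we ask exactly which averaged systems admit such an estimate.

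The answer is Theorem \ref{main}. Replace the norm in (\ref{classical}) by the $C^r$ norm, for any fixed $r\ge1$. Allow the initial state of $y$ to be chosen freely, and its clock rate to be changed by an amount of the order of the error. On a compact manifold, the estimate then holds on the infinite horizon if and only if $\hat f$ is structurally stable. If the clock may not be changed, it holds if and only if $\hat f$ is Morse--Smale without closed orbits. In both cases the best constant is either bounded or at least $c\sqrt N$ for all large $N$, and for $r\ge2$ the exponent cannot be improved. Sufficiency follows directly from known shadowing theorems. The contribution of this paper is necessity, together with the growth rate.

The closest earlier results concern arbitrary perturbations which are small in the $C^0$ norm. Following work of Franks \cite{Fra} and Ma\~n\'e \cite{Man}, Lipschitz shadowing of \emph{all} pseudotrajectories was shown to imply structural stability by Pilyugin and Tikhomirov \cite{PT} for diffeomorphisms, and by Palmer, Pilyugin and Tikhomirov \cite{PPT} for flows. For diffeomorphisms, Tikhomirov \cite{Tik} showed that growth of order $N^\gamma$, $\gamma<1$, of the linearized response to all bounded inputs already suffices. These proofs prescribe the perturbation freely along arbitrarily long orbit segments. Averaging does not offer that freedom. The perturbation $f-\hat f$ is periodic, fast and of zero mean, and its size is measured with arbitrarily many derivatives, so it cannot be chosen independently at close returns of an orbit.

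We use the frequency of the forcing in place of the missing freedom. After linearizing, as in \cite{PT,PPT}, the estimate bounds the Fourier transforms of certain outputs of the adjoint variational equation at all high frequencies. These bounds are integrated by Plancherel's theorem, in the spirit of the Gearhart--Pr\"uss theorem \cite{CL}. The low frequencies are recovered by an elementary case of the Logvinenko--Sereda uncertainty principle \cite{HJ}. This argument does not see equilibria. They are treated by a separate argument, based on the familiar generation of Lie brackets by sinusoids and on a parity property of normal forms.

The Fourier argument needs the factor $\|f-\hat f\|_{C^r}$ in the estimate. We remove this factor when all limit sets of $\hat f$ consist of equilibria, which covers gradient systems. We do not know whether it can be removed in general.

Section 2 collects the background used later. Section 3 defines the averaging constants on finite horizons and linearizes the corresponding estimates. The main theorem is proved in Section 4. Section 5 gives consequences for stable and almost globally stable systems, followed by two examples.

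\section{Preliminaries}

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$. Vector fields are $C^\infty$. Table \ref{tab} lists the main symbols.

\begin{table}[ht]
\caption{Main symbols}\label{tab}
\centering
\begin{tabular}{ll}
\hline\hline
Symbol & Meaning\\ \hline
$d(\cdot,\cdot)$, $|\cdot|$ & Riemannian distance and norm\\
$X=\hat f$ & averaged vector field\\
$F=f-\hat f$ & oscillating part of $f$\\
$\|F\|_r$ & $C^r$ norm of $F$ in state and time\\
$\Phi_t$, $T\Phi_t$ & flow of $X$ and its pushforward\\
$W^s$, $W^u$ & stable and unstable manifolds of an orbit of $X$\\
$Z$ & set of covectors $\xi\in T^*M$ with $\xi(X)=0$\\
$G(N)$, $G_s(N)$ & best averaging constants (Definition \ref{gain})\\
\hline
\end{tabular}
\end{table}

\begin{definition}
The vector field $X$ satisfies \emph{Axiom A} if its nonwandering set is the disjoint union of finitely many hyperbolic equilibria and a compact hyperbolic set in which closed orbits are dense. We call $X$ \emph{structurally stable} if, in addition, the stable and unstable manifolds of any two nonwandering orbits are transverse. A structurally stable vector field with no closed orbit is called \emph{Morse--Smale without closed orbits}.
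\end{definition}

By \cite{Rob,Hay}, this agrees with structural stability in the usual $C^1$ sense. If $X$ is Morse--Smale without closed orbits, then $\Phi_1$ is a Morse--Smale diffeomorphism. Part (ii) below is the Lipschitz shadowing theorem for that diffeomorphism.

\begin{theorem}[\cite{Pil97,Pil99}, see also \cite{PPT}]\label{shadow}
Let $X$ be structurally stable. There exist $K,\delta_0>0$ such that the following hold for every $\delta\le\delta_0$ and every $x:\R\to M$ with $d(x(s+t),\Phi_t(x(s)))\le\delta$ for all $s\in\R$, $|t|\le1$.

(i) There exist $y_0\in M$ and a Lipschitz function $h$ with $h(0)=0$ and $|\dot h-1|\le K\delta$ such that $d(x(t),\Phi_{h(t)}(y_0))\le K\delta$ for all $t$.

(ii) If $X$ has no closed orbit, there exists $y_0\in M$ with $d(x(j),\Phi_j(y_0))\le K\delta$ for all integers $j$.
\end{theorem}

An \emph{adjoint solution} is a curve of covectors $\xi(t)=\xi_0\circ T\Phi_{-t}\in T^*_{\Phi_t(x)}M$, $t\in\R$, where $\xi_0\in T^*_xM$. The number $\xi(X)$ is constant along it, so the closed set $Z$ is invariant. The fiber $Z_x$ is a hyperplane if $X(x)\ne0$, and is all of $T_x^*M$ at an equilibrium.

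We use a standard property of hyperbolic equilibria and of orbits in hyperbolic sets. If $x\in W^s$ and $\xi_0$ annihilates $T_xW^s$, then $\xi_0\in Z$ and $\xi(t)\to0$ as $t\to+\infty$. The same holds for $W^u$ with $t\to-\infty$.

Let $\mathcal R$ be the chain recurrent set of $X$. For $\mathcal U\subset M$, put $\omega(\mathcal U)\doteq\bigcap_{t>0}\overline{\Phi_{[t,\infty)}(\mathcal U)}$.

\begin{theorem}\label{chain}
(i) {\rm\cite{Con}} The restriction of the flow to $\mathcal R$ is chain recurrent. If $\mathcal U$ is compact and $\omega(\mathcal U)\subset\Int\mathcal U$, then $\mathcal R\cap\mathcal U\subset\omega(\mathcal U)$.

(ii) {\rm\cite{Sel,CFS}} A linear flow on a vector bundle over a compact chain recurrent base is hyperbolic if it has no nonzero bounded orbit. A compact chain recurrent invariant set without equilibria is hyperbolic if the induced flow on $TM/\R X$ over it is hyperbolic.

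(iii) {\rm\cite{FS}} If $\mathcal R$ is hyperbolic, then $X$ satisfies Axiom A.
\end{theorem}

\section{Averaging on finite time horizons}

\subsection{Closeness of solutions}

We normalize the period to $2\pi$ and work in slow time, again denoted by $t$. The nominal and averaged systems are
\begin{equation}\label{sys}
\dot x=X(x)+F(x,t/\eps),\qquad \dot y=X(y),
\end{equation}
where $F(x,\theta)$ is smooth, $2\pi$-periodic in $\theta$ and of zero mean in $\theta$.

Fix an integer $r\ge1$ and arbitrary numbers $R,\eps_0>0$. A \emph{nominal solution} is a solution of the first equation in (\ref{sys}) for some $F$ with $\|F\|_r\le R$ and some $\eps\in(0,\eps_0]$. An \emph{averaged solution} is a solution of the second equation. Constants may depend on $M,X,r,R,\eps_0$.

For global computations we embed $M$ isometrically in a Euclidean space, and extend vector fields by the nearest point projection and a fixed cutoff. The Euclidean and Riemannian distances on $M$ are comparable. Let $P(x,\theta)$ be the primitive of $F$ in $\theta$ which has zero mean, and let $D$ denote the derivative in $x$. Along a nominal solution,
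\begin{equation}\label{near}
\frac{d}{dt}\big(x-\eps P(x,t/\eps)\big)=X(x)-\eps\,DP\,(X+F).
\end{equation}

\begin{lemma}\label{finite}
For every $N<\infty$ there exists $C_N$ such that every nominal solution satisfies
\[
d(x(s+t),\Phi_t(x(s)))\le C_N\eps\|F\|_r,\qquad s\in\R,\ |t|\le N.
\]
\end{lemma}

\begin{proof}
This is the classical argument. The curve $z=x-\eps P$ is within $O(\eps\|F\|_r)$ of $x$, and $\dot z=X(z)+O(\eps\|F\|_r)$ by (\ref{near}). Apply the Gronwall inequality.
\end{proof}

\begin{definition}\label{gain}
Let $0<N\le\infty$. A curve $x$ is \emph{$\delta$-traced up to time $N$} if there exist an averaged solution $y$ and a Lipschitz function $h$ with $h(0)=0$ such that
\[
d\big(x(t),y(h(t))\big)\le\delta\quad\text{and}\quad|\dot h(t)-1|\le\delta\quad\text{for almost all }t\in[0,N).
\]
The tracing is \emph{synchronous} if $h(t)=t$. We denote by $G(N)\in[0,\infty]$ the infimum of the numbers $K$ such that every nominal solution is $K\eps\|F\|_r$-traced up to time $N$. The same infimum for synchronous tracing is $G_s(N)$.
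\end{definition}

Both functions are nondecreasing, and $G(N)\le G_s(N)\le C_N$ for finite $N$.

\subsection{Linearization of the averaging estimate}

Along an averaged solution $y$, consider the forced variational equation
\begin{equation}\label{var}
\dot v=DX(y)v+b(t)+\beta(t)X(y),\qquad v(t)\in T_{y(t)}M.
\end{equation}
It has the same form in every chart. The scalar $\beta$ accounts for the change of clock rate. We write $[g_1,g_2]=Dg_2\,g_1-Dg_1\,g_2$.

\begin{lemma}\label{lin}
Let $y$ be an averaged solution, $N<\infty$ and $B\ge1$.

(a) Suppose that every nominal solution with $x(0)=y(0)$ is $B\eps\|F\|_r$-traced up to time $N$. Let $g$ be a vector field, $\lambda\ge1/\eps_0$, and $b=g(y)\cos\lambda t$ or $b=g(y)\sin\lambda t$. Then (\ref{var}) has a solution $(v,\beta)$ on $[0,N]$ with $|v|,|\beta|\le C_gB/\lambda$.

(b) Suppose instead that every such nominal solution is $B\eps$-traced up to time $N$. Let $g_1,g_2$ be vector fields and $b=[g_1,g_2](y)$. Then (\ref{var}) has a solution on $[0,N]$ with $|v|,|\beta|\le C_{g_1,g_2}B$.

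The constants do not depend on $y,N,B,\lambda$. If the tracing is synchronous, then $\beta=0$.
\end{lemma}

\begin{proof}
(a) Take $\eps=1/\lambda$ and $F=ag\cos\theta$ or $F=ag\sin\theta$, and let $a\downarrow0$. Let $x_a$ be the nominal solution starting at $y(0)$, and let $\tilde y_a=y_a\circ h_a$ trace it. By Lemma \ref{finite}, both curves converge to $y$ uniformly on $[0,N]$. The functions $v_a=(x_a-\tilde y_a)/a$ and $\beta_a=(1-\dot h_a)/a$ are bounded by $C_gB/\lambda$. They satisfy (\ref{var}) up to an error which tends uniformly to zero. Along a subsequence, $v_a$ converges uniformly and $\beta_a$ converges weak-$*$ in $L^\infty$. The limits solve (\ref{var}). Being a limit of rescaled secants, $v$ is tangent to $M$.

(b) By linearity we may assume that $F=g_1\cos\theta+g_2\sin\theta$ has $\|F\|_r\le R$. Then $P=g_1\sin\theta-g_2\cos\theta$. Let $\eps\downarrow0$, define $x_\eps,\tilde y_\eps,h_\eps$ as above, and put
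\[
v_\eps=\frac{x_\eps-\tilde y_\eps}{\eps}-P(x_\eps,t/\eps),\qquad\beta_\eps=\frac{1-\dot h_\eps}{\eps}.
\]
These are bounded by $B+\max|P|$. By (\ref{near}),
\[
\dot v_\eps=DX(y)v_\eps+\big(DX\,P-DP\,(X+F)\big)(y,t/\eps)+\beta_\eps X(y)+o(1).
\]
The oscillating term converges weak-$*$ to its mean in $\theta$, which is $\frac12[g_1,g_2](y)$. Pass to the limit as in (a) and multiply by two.
\end{proof}

Near any given point, every vector field $g$ is a bracket, since $g=[\partial/\partial x_1,\int_0^{x_1}g\,dx_1]$ in a chart.

\section{Infinite horizon averaging on compact Riemannian manifolds}

We now state the main result. No stability assumption is made on $X$.

\begin{theorem}[Converse Averaging Theorem]\label{main}
Let $X$ be a smooth vector field on the compact Riemannian manifold $M$, and fix $r\ge1$ and $R,\eps_0>0$.

(i) If $X$ is structurally stable, then $G(\infty)<\infty$. Otherwise there exists $c>0$ such that $G(N)\ge c\sqrt N$ for all sufficiently large $N$.

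(ii) If $X$ is Morse--Smale without closed orbits, then $G_s(\infty)<\infty$. Otherwise there exists $c>0$ such that $G_s(N)\ge c\sqrt N$ for all sufficiently large $N$.
\end{theorem}

The proof rests on three lemmas. The first two derive the lower bound from a nonhyperbolic equilibrium and from a bounded adjoint solution, respectively. The third shows that there is no other obstruction.

\subsection{Nonhyperbolic equilibria}

\begin{lemma}\label{equi}
Let $p$ be a nonhyperbolic equilibrium of $X$, and let $\mathcal U$ be a neighborhood of $p$. Let $B(N)\ge1$ be a nondecreasing function such that, for each $N<\infty$, every nominal solution starting in $\mathcal U$ is $B(N)\eps$-traced up to time $N$. Then $B(N)\ge c\sqrt N$ for some $c>0$ and all large $N$.
\end{lemma}

\begin{proof}
Work in a chart with $p=0$, and put $A=DX(0)$. If $A$ is singular, choose a covector $\xi$ with $\xi A=0$ and a bracket $g$ with $\xi(g(0))=1$. Lemma \ref{lin}(b) with $y\equiv0$ gives $\frac d{dt}\xi(v)=1$, so that $N\le CB(N)$.

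Assume from now on that $A$ is invertible. Let $\nu>0$ be the \emph{largest} number such that $i\nu$ is an eigenvalue of $A$.

\emph{Step 1: normal form.} Write $A=S+L$, with $S$ semisimple, $L$ nilpotent and $SL=LS$. Put $E\doteq\ker(S^2+\nu^2I)$. The only eigenvalues of $A$ in $i\nu\mathbb Z$ are $\pm i\nu$. Hence $E$ is the fixed space of $\Gamma=e^{2\pi S/\nu}$, and the spectral projection $\Pi$ onto $E$ is a polynomial in $\Gamma$. After a linear change of coordinates, $\Pi$ is orthogonal and $S|_E$ is skew-symmetric.

By the Poincar\'e--Dulac theorem \cite{MurNF}, the chart may be chosen so that $X=Y+O(|x|^{r+10})$, where $Y$ is polynomial and $Y(e^{tS}x)=e^{tS}Y(x)$ for all $t$. Consequently $Y(E)\subset E$, and for $w\in E$ the matrix $DY(w)$ commutes with $\Gamma$, hence with $\Pi$. Since $e^{\pi S/\nu}=-I$ on $E$, the restriction $Y|_E$ is odd. It follows that, for small $\rho$,
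\begin{equation}\label{odd}
\Pi X(x)=A\Pi x+O(\rho^3),\qquad\Pi DX(x)=A\Pi+O(\rho^2)
\end{equation}
on the set $\Omega_\rho\doteq\{x:|x|\le2\rho,\ |x-\Pi x|\le\rho^3\}$.

Let $k\ge1$ be the least integer with $L^kE=0$. Choose a unit vector $e_0\in L^{k-1}E$, so that $Le_0=0$. Put
\[
\rho\doteq\kappa N^{1/2-k},
\]
where $\kappa\in(0,1]$ will be fixed small and $N$ is then taken large. The constants below are independent of $\kappa$ and $N$. Note that $\rho^2\le\kappa^2N^{-k}$ and $\sqrt N\le1/\rho$.

Suppose that a curve $w$ in $E$ satisfies $|w(0)-\rho e_0|\le\rho^3$ and $\dot w=Aw+O(\rho^3)$ on $[0,t_1]$, where $t_1\le2N$. Then $W=e^{-tS}w$ satisfies $\dot W=LW+O(\rho^3)$. Variation of constants gives
\begin{equation}\label{slow}
|W-\rho e_0|\le C\rho^3N^k\le C\kappa^2\rho,\qquad
|LW|+|\dot W|\le C\rho^3N^{k-1}\le C\rho N^{-k}.
\end{equation}
For small $\kappa$ this implies $|w|\le\frac32\rho$.

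\emph{Step 2: an averaged solution which stays near $E$.} We shall prove $B(2N)\ge c\sqrt N$, so we may assume $B(2N)\le\sqrt N$. We claim that there is an averaged solution $y$ with
\begin{equation}\label{stay}
|y(0)-\rho e_0|\le\rho^3,\qquad y([0,N])\subset\Omega_\rho.
\end{equation}
If $E=\R^n$, the solution starting at $\rho e_0$ has this property, by (\ref{odd}), (\ref{slow}) and continuation.

If $E\ne\R^n$, we obtain $y$ by tracing a suitable nominal solution. Let $w_0$ be the solution of $\dot w=Y(w)$ starting at $\rho e_0$. It lies in $E$, and $|w_0|\le\frac32\rho$ on $[0,2N]$ by (\ref{slow}) and continuation. Let $\chi$ be a compactly supported cutoff equal to one on the ball of radius $2$. Put $Y_\rho=X+\chi(x/\rho)(Y-X)$ and $\sigma=\rho^5$. Then $Y_\rho-X=O(\sigma^2)$ in $C^r$. Choose a unit vector $e_1\perp E$, and define
\[
\Delta(x,\theta)\doteq Y_\rho(x-\sigma e_1\sin\theta)-X(x)=-\sigma\sin\theta\,DX(x)e_1+O(\sigma^2).
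\]
The last estimate holds in $C^r$. Thus the mean $\bar\Delta$ of $\Delta$ in $\theta$ is $O(\sigma^2)$ in $C^r$. Near the origin put
\[
F(x,\theta)\doteq ae_1\cos\theta+\Delta(x,\theta)+\frac{2\sin\theta}{\sigma}\big(\langle e_1,x\rangle-\sigma\sin\theta\big)\bar\Delta(x),
\]
and extend $F$ to $M$ by a fixed cutoff in $x$. The last term has mean $-\bar\Delta$, so $F$ has zero mean. Moreover $\|F\|_r\le C(a+\sigma)\le R$ for a small fixed $a>0$ and large $N$.

Take $\eps=\sigma/a$, which is at most $\eps_0$ for large $N$. Substitution shows that
\[
x(t)=w_0(t)+\sigma e_1\sin(t/\eps)
\]
is an exact nominal solution on $[0,2N]$, because the last term of $F$ vanishes along it. It is $\delta$-traced up to time $2N$ by some pair $(y,h)$, with $\delta=B(2N)\eps\le C\rho^4$. Hence $h([0,2N])\supset[0,N]$ and $|y(h(t))-w_0(t)|\le C\rho^4\le\rho^3$ for large $N$. This proves (\ref{stay}).

\emph{Step 3: the response along $y$.} By (\ref{odd}) and (\ref{stay}), the estimates (\ref{slow}) hold on $[0,N]$ for $W=e^{-tS}\Pi y$. The operator $S/\nu$ is a complex structure on $E$. Hence there is a linear map $H:E\to E$ which commutes with $S$ and satisfies $L^{k-1}He_0=e_0$.

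Apply Lemma \ref{lin}(b) along $y$ to a bracket which equals $H\Pi x$ near the origin. With $B=B(N)$ we obtain $|v|,|\beta|\le CB$. By (\ref{odd}) and (\ref{slow}), the curve $u=e^{-tS}\Pi v$ satisfies
\[
\dot u=Lu+HW+\beta SW+O(BN^{-k}).
\]
Let $\psi(t)=\psi_0(t/N)$, where $\psi_0$ is a fixed smooth function with support in $(0,1)$ and integral one. On $E$ define
\[
\Psi(t)\doteq\sum_{j=0}^{k-1}(-1)^j\psi^{(j)}(t)L^{k-1-j}=\psi(t)L^{k-1}+O(1/N).
\]
A telescoping sum gives $\dot\Psi+\Psi L=(-1)^{k-1}\psi^{(k)}I=O(N^{-k})$.

Next consider $\langle W,\Psi SW\rangle$. The term $j=k-1$ vanishes since $S$ is skew-symmetric on $E$, and each other term contains the factor $LW$. So this quantity is $O(\rho^2N^{-k})$. Using (\ref{slow}) once more,
\begin{align*}
\frac d{dt}\langle W,\Psi u\rangle&=\langle W,\Psi HW\rangle+O(\rho BN^{-k})\\
&=\rho^2\big(\psi+O(\kappa^2+1/N)\big)+O(\rho BN^{-k}).
\end{align*}
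The left side has zero integral over $[0,N]$. For small $\kappa$ and large $N$ we conclude that $\frac12\rho^2N\le C\rho BN^{1-k}$. Therefore $B(2N)\ge B\ge c\rho N^k=c\kappa\sqrt N$.
\end{proof}

\subsection{Resonance with bounded adjoint solutions}

\begin{lemma}\label{res}
Suppose that all equilibria of $X$ are hyperbolic, and let $\xi$ be a nonzero adjoint solution which is bounded on $\R$. Then $G_s(N)\ge c\sqrt N$ for some $c>0$ and all large $N$. If $\xi$ lies in $Z$, the same holds for $G(N)$.
\end{lemma}

\begin{proof}
Let $y$ be the averaged solution underlying $\xi$. Put $B=1+G(N)$ if $\xi$ lies in $Z$, and $B=1+G_s(N)$ otherwise. In either case $\beta\,\xi(X)=0$ for the solutions given by Lemma \ref{lin}(a), so that $\frac d{dt}\xi(v)=\xi(b)$.

Let $J=[t_1,t_2]$ have length at most $N$, and put $\mathcal E=|\xi(t_1)|^2+|\xi(t_2)|^2$. For a vector field $g$, let $q(t)=\xi(t)(g(y(t)))$ on $J$ and $q=0$ elsewhere. Lemma \ref{lin}(a), applied to $y(t_1+\cdot)$, gives
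\[
\Big|\int_\R q(t)e^{-i\lambda t}dt\Big|^2\le\frac{C_gB^2\mathcal E}{\lambda^2},\qquad|\lambda|\ge1/\eps_0.
\]
Write $q=q_l+q_h$, where $q_l$ contains the frequencies $|\lambda|<1/\eps_0$ and $q_h$ the others. By Plancherel's theorem, with norms in $L^2(\R)$,
\begin{equation}\label{high}
\|q_h\|^2\le C_gB^2\mathcal E,\qquad\|\dot q_l\|\le\|q_l\|/\eps_0.
\end{equation}

Call $g$ \emph{thin} if there is $\tau\in(0,\eps_0/6]$ such that $\Phi_t(\supp g)\cap\supp g=\emptyset$ for all $t\in[\tau,2\tau]$. Every vector field supported sufficiently near a point where $X\ne0$ is thin.

If $g$ is thin, each interval $I$ of length $3\tau$ contains an interval $I'$ of length $\tau$ on which $q=0$. Indeed, either $y$ avoids $\supp g$ on the first third of $I$, or it meets $\supp g$ at a time $s$ in that third and then avoids it on $[s+\tau,s+2\tau]$. For $t\in I$ and $s\in I'$ we have $q_l(s)=-q_h(s)$, and so
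\[
|q_l(t)|^2\le2|q_h(s)|^2+6\tau\int_I|\dot q_l|^2.
\]
Average over $s\in I'$, integrate over $t\in I$, and sum over a partition of $\R$ into such intervals. This yields
\[
\|q_l\|^2\le6\|q_h\|^2+18\tau^2\|\dot q_l\|^2\le6\|q_h\|^2+\tfrac12\|q_l\|^2.
\]
Together with (\ref{high}), we obtain
\begin{equation}\label{thin}
\int_J\xi(g)^2dt\le13\|q_h\|^2\le C_gB^2\mathcal E\qquad\text{for thin }g.
\end{equation}

The equilibria are hyperbolic and hence finite in number. At each of them there is a quadratic form on the cotangent space whose derivative along adjoint solutions is at least $2|\eta|^2$ at the covector $\eta$. Extend these forms to a smooth, fiberwise quadratic function $Q_0$ on $T^*M$. Then $\dot Q_0(\eta)\ge|\eta|^2$ over an open neighborhood of the equilibria. Over the compact complement of this neighborhood, finitely many thin vector fields $g_j$ span $TM$. After multiplying them by a large constant,
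\[
\dot Q_0(\eta)+\sum_j\eta(g_j)^2\ge|\eta|^2\qquad\text{for all }\eta\in T^*M.
\]
Integrating along $\xi$ and applying (\ref{thin}) gives
\begin{equation}\label{key}
\int_{t_1}^{t_2}|\xi|^2dt\le\Lambda\big(|\xi(t_1)|^2+|\xi(t_2)|^2\big),\qquad 0\le t_2-t_1\le N,
\end{equation}
where $\Lambda=CB^2$ and $C$ is independent of $N$.

Finally put $m_t(s)=\int_{t-s}^{t+s}|\xi|^2$ and $\mu=\sup_tm_t(N/4)$. Since $\xi$ is bounded and nonzero, $0<\mu<\infty$. By (\ref{key}), $m_t(s)\le\Lambda m_t'(s)$ for $s\le N/2$. Hence, for every $t$,
\[
e^{N/(4\Lambda)}m_t(N/4)\le m_t(N/2)\le2\mu.
\]
Taking the supremum over $t$ gives $\Lambda\ge N/(4\ln2)$, that is, $B\ge c\sqrt N$.
\end{proof}

This proof uses only the sinusoidal inputs $ag_j\cos\theta$ and $ag_j\sin\theta$, for a finite family $g_j$ which does not depend on $N$.

\subsection{Adjoint solutions and structural stability}

The next lemma is a dual form, for flows, of Ma\~n\'e's criterion \cite{Man}; compare \cite{PPT}. We include a proof because $Z$ is not a vector bundle near equilibria. The use of an increasing quadratic form follows Lewowicz \cite{Lew}.

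\begin{lemma}\label{mane}
If $Z$ contains no nonzero adjoint solution which is bounded on $\R$, then $X$ is structurally stable.
\end{lemma}

\begin{proof}
Since $Z_p=T^*_pM$ at an equilibrium $p$, all equilibria are hyperbolic.

\emph{Step 1: an increasing quadratic form.} There exists $\ell>0$ such that
\[
|\xi(\ell)|^2+|\xi(-\ell)|^2\ge3|\xi(0)|^2
\]
for all adjoint solutions in $Z$. Otherwise there are $\xi_j$ in $Z$ with $|\xi_j(0)|=1$ and $|\xi_j(\pm j)|<2$. Let $\mu_j=|\xi_j(t_j)|$ be the maximum of $|\xi_j|$ on $[-j,j]$. If $\mu_j$ has a bounded subsequence, then $\xi_j$ has a nonzero bounded limit along a subsequence. If $\mu_j\to\infty$, then $j-|t_j|\to\infty$, and the same is true of $\xi_j(t_j+\cdot)/\mu_j$. Both cases contradict the hypothesis.

The fiberwise quadratic function $Q(\xi(0))\doteq\int_0^\ell(|\xi(t)|^2-|\xi(-t)|^2)\,dt$ therefore satisfies $\dot Q\ge|\xi|^2$ on $Z$. In particular, $Q$ is negative on nonzero solutions in $Z$ which decay as $t\to+\infty$, and positive on those which decay as $t\to-\infty$.

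Let $\iota(x)$ be the largest dimension of a subspace of $Z_x$ on which $Q\ge0$. The function $\iota$ is upper semicontinuous and nondecreasing along orbits. It has two further properties.

(P1) If $X(x)\ne0$ and $\iota(\Phi_{-1}(x))\ge s$, then $\iota\ge s$ near $x$. Indeed, $Q$ is positive definite on an $s$-dimensional subspace of $Z_x$, and $Z$ is a vector bundle near $x$.

(P2) If $p$ is an equilibrium with $\dim W^s(p)=s$, then $\iota(p)=s$, $\iota\ge s$ on $W^u(p)$, and $\iota\le s-1$ on $W^s(p)\setminus\{p\}$. Indeed, $Q$ is positive definite on the annihilator of $T_xW^u(p)$, which has dimension $s$. It is negative definite on the annihilator of $T_xW^s(p)$, which has dimension $n-s$. The claims follow since $\dim Z_p=n$, while $\dim Z_x=n-1$ away from equilibria.

\emph{Step 2: equilibria are isolated in $\mathcal R$.} Fix an equilibrium $p$, and put $\mathcal K=\{x:\iota(x)\ge\iota(p)\}$. This set is compact and forward invariant. For each equilibrium $q\in\mathcal K$, properties (P1) and (P2) give $W^u(q)\setminus\{q\}\subset\Int\mathcal K$.

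Choose a small closed ball $\mathcal V_q$ around $q$, such that backward orbits which remain in it lie in $W^u(q)$, forward orbits which remain in it lie in $W^s(q)$, and $q$ is the only full orbit in it. There is a smaller closed ball $\mathcal V_q'$ such that every forward orbit from $\mathcal V'_q$ which reaches $\partial\mathcal V_q$ first does so in $\mathcal K$. This holds because, as the initial state tends to $q$, these exit points accumulate only on $W^u(q)\setminus\{q\}$.

Put $\mathcal U=\mathcal K\cup\bigcup_{q}\mathcal V_q'$. A forward orbit from $\mathcal V'_q$ remains in $\mathcal V_q$ until it enters $\mathcal K$. Thus a point of $\omega(\mathcal U)$ either lies in $\mathcal K$, or has its backward orbit in some $\mathcal V_q$ and so lies in $W^u(q)\subset\mathcal K$. Hence $\omega(\mathcal U)$ is an invariant subset of $\mathcal K$, and by (P1) it lies in $\Int\mathcal U$. By Theorem \ref{chain}(i), every chain recurrent point near $p$ has its full orbit in $\mathcal K$.

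Now let $x_j\in\mathcal R$ tend to $p$. If infinitely many of their backward orbits left $\mathcal V_p$, the first exit points would accumulate at a point of $\mathcal K\cap W^s(p)\setminus\{p\}$, contrary to (P2). So the backward orbit of $x_j$ stays in $\mathcal V_p$ for large $j$. The hypothesis also holds for $-X$, so the same is true of the forward orbit. Hence $x_j=p$ for large $j$.

\emph{Step 3: conclusion.} By Step 2 and Theorem \ref{chain}(i), removing the equilibria from $\mathcal R$ leaves a compact chain recurrent set. Over this set $Z$ is a vector bundle, and the adjoint flow on it is hyperbolic by Theorem \ref{chain}(ii). So is the flow on the dual bundle $TM/\R X$. Thus $\mathcal R$ is hyperbolic, and $X$ satisfies Axiom A by Theorem \ref{chain}(iii).

If a stable and an unstable manifold failed to be transverse at some point, a nonzero covector would annihilate both tangent spaces. Its adjoint solution would lie in $Z$ and decay in both time directions, contrary to the hypothesis.
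\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{finite}, every nominal solution satisfies the hypothesis of Theorem \ref{shadow} with $\delta=C_1\eps\|F\|_r$, provided that $\delta\le\delta_0$. If $\delta>\delta_0$, any averaged solution traces it synchronously within $\delta\operatorname{diam}(M)/\delta_0$. Hence $G(\infty)<\infty$ when $X$ is structurally stable.

If in addition $X$ has no closed orbit, Theorem \ref{shadow}(ii) gives synchronous closeness at integer times. Lemma \ref{finite} and the Lipschitz continuity of $\Phi_t$, $0\le t\le1$, extend it to all times. So $G_s(\infty)<\infty$.

Suppose that $X$ is not structurally stable. If it has a nonhyperbolic equilibrium, apply Lemma \ref{equi} with $B(N)=(1+R)(1+G(N))$. If not, Lemma \ref{mane} provides a nonzero bounded adjoint solution in $Z$, and Lemma \ref{res} applies. In both cases $G_s(N)\ge G(N)\ge c\sqrt N$ for large $N$.

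It remains to consider (ii) for a structurally stable $X$ with a closed orbit. The monodromy of that orbit fixes the direction of $X$, so its transpose also has the eigenvalue $1$. There is therefore a nonzero periodic adjoint solution, and Lemma \ref{res} gives $G_s(N)\ge c\sqrt N$.
\end{proof}

\section{Almost global stability and infinite horizon averaging}

Almost globally stable systems are often designed from a function which strictly decreases along every nonconstant solution. All limit sets then consist of equilibria. For this class, a uniform estimate of order $\eps$, without the factor $\|F\|_r$, already forces the Morse--Smale property.

\begin{theorem}\label{grad}
Suppose that all $\alpha$- and $\omega$-limit sets of $X$ consist of equilibria. There exists $K$ such that every nominal solution is $K\eps$-traced for all time if and only if $X$ is Morse--Smale without closed orbits. In that case the tracing can be taken synchronous.
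\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{main}(ii). Conversely, suppose that $K$ exists. By Lemma \ref{equi}, the equilibria are hyperbolic. Limit sets are connected, so every averaged solution converges to an equilibrium in each time direction.

Suppose that $\xi$ is a nonzero bounded adjoint solution in $Z$, along an averaged solution $y$. Then $y$ is not constant and $n\ge2$. Limits of time translates of $\xi$ are bounded adjoint solutions at hyperbolic equilibria, so $\xi(t)\to0$ as $t\to\pm\infty$.

Choose a flow box which $y$ crosses exactly once, along the $x_1$ axis. Choose a vector field $g$ supported in it with $\int_\R\xi(g)\,dt=1$. Let $g_1=\partial/\partial x_2$ near $\supp g$, and let $g_2=x_2g$. Then $[g_1,g_2]=g$ along all of $y$. Lemma \ref{lin}(b) gives $1\le C(|\xi(-t)|+|\xi(t)|)$ for all large $t$, which is a contradiction. By Lemma \ref{mane}, $X$ is structurally stable, and by assumption it has no closed orbit.
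\end{proof}

The next theorem concerns estimates with a common initial state, as considered in \cite{TNTD}. When such an estimate is uniform in $F$, exponential stability is necessary for it. Moreover, it cannot also be uniform over a dense basin of attraction.

\begin{theorem}\label{same}
Let $\mathcal U\subset M$ be open and contain an equilibrium $p$ of $X$. Suppose that, for some $K$, every nominal solution with $x(0)\in\mathcal U$ satisfies
\[
d(x(t),\Phi_t(x(0)))\le K\eps,\qquad t\ge0.
\]
Then $p$ is locally exponentially stable, and $\mathcal U$ is not dense in $M$.
\end{theorem}

\begin{proof}
By Lemma \ref{equi}, $p$ is hyperbolic. Repeat the proof of Lemma \ref{lin}(b) with $g_1=0$ and $\tilde y_\eps(t)=\Phi_t(x_0)$, $x_0\in\mathcal U$. Now $v_\eps(0)=g_2(x_0)$, so the limit is $v(t)=T\Phi_t\,g_2(x_0)$. It is bounded by $K+\max|g_2|$ for all $t\ge0$. Using finitely many small vector fields $g_2$ which span $TM$, we find that $\|T_{x_0}\Phi_t\|$ is bounded uniformly in $t\ge0$ and $x_0\in\overline{\mathcal U}$. Hence $DX(p)$ has no unstable eigenvalue, and $p$ is exponentially stable.

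If $\mathcal U$ were dense, the maps $\Phi_t$, $t\ge0$, would be uniformly Lipschitz on $M$. The open basin of $p$ would then also be closed, and so equal to $M$. By compactness, $\Phi_t(M)$ would lie in a small ball for large $t$, contradicting the surjectivity of $\Phi_t$.
\end{proof}

\subsection{Example 1: the square root is attained}

Let $r\ge2$ and $\nu=1/(2\eps_0)$. On the sphere $\mathbb C\cup\{\infty\}$ consider
\[
X(z)=i\nu z-\phi(z)z,\qquad\phi(z)\doteq\frac{|z|^2}{1+|z|^2}.
\]
In the coordinate $w=1/z$ this reads $\dot w=-i\nu w+w/(1+|w|^2)$, so $X$ is smooth. The origin is asymptotically stable and attracts every point except $\infty$, but it is not hyperbolic. We claim that, for large $N$,
\[
c\sqrt N\le G(N)\le G_s(N)\le C\sqrt N.
\]
The lower bound is given by Theorem \ref{main}. For the upper bound, let $x$ be a nominal solution and put $\delta=\eps\|F\|_r$. We may assume that $\delta$ is small.

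Let $t_*$ be the first time in $[0,N]$ at which $|x|\le2$, with $t_*=N$ if there is none. Let $y$ be the averaged solution with $y(t_*)=x(t_*)$. The backward flow maps the disc $|w|\le1/2$ into itself and contracts it uniformly. Lemma \ref{finite} and a geometric series therefore give $d(x,y)\le C\delta$ on $[0,t_*]$.

Suppose that $t_*<N$. Since $\Phi_1$ maps the disc $|z|\le2$ into its interior, Lemma \ref{finite} gives $|x|\le3$ for $t\ge t_*$. Write (\ref{near}) in the coordinate $z$ as
\[
\frac d{dt}(x-\eps P)=X(x-\eps P)+V(x,t).
\]
The function $V$ has period $2\pi\eps$ in $t$. Since $r\ge2$, it is $O(\delta)$ in $C^1$ with respect to $x$. As $2\pi\eps\nu\le\pi$, the equation $\dot b=i\nu b+V(0,t)$ has a periodic solution with $|b|\le C\delta$. The curve $\eta=x-\eps P-b$ is within $C\delta$ of $x$, and
\[
\dot\eta=X(\eta)+O\big(\delta(|\eta|+\delta)\big).
\]
Put $e=\eta-y$. Because $\phi$ increases with $|z|$,
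\[
2\langle\phi(\eta)\eta-\phi(y)y,e\rangle=(\phi(\eta)+\phi(y))|e|^2+(\phi(\eta)-\phi(y))(|\eta|^2-|y|^2)\ge c|\eta|^2|e|^2.
\]
Since $e$ is bounded, it follows that
\[
\frac d{dt}|e|^2\le-c|\eta|^2|e|^2+C\delta|\eta||e|+C\delta^2\le C'\delta^2.
\]
Hence $|e|\le C\delta\sqrt N$ on $[t_*,N]$ for $N\ge1$, which proves the claim.

\subsection{Example 2: a gradient system on the torus}

Let $X$ be the negative gradient of the height function on a torus of revolution standing upright in $\R^3$. Its four equilibria are hyperbolic, and the lowest point is exponentially stable with an open basin of full measure. However, the inner circle of the torus is invariant and joins the two saddles, so transversality fails.

By Theorem \ref{grad}, there is no $K$ such that all nominal solutions are $K\eps$-traced for all time, even with adjusted initial states and clocks. After a generic small change of the Riemannian metric, the gradient field is Morse--Smale, and Theorem \ref{main}(ii) gives a synchronous estimate which is uniform over the whole torus and the infinite horizon.

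\end{document}
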